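# Non-Gaussianity Screens the Riesz Energy: What Is a Second Environment Worth in ICA?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does an efficient algorithm need to separate $d$ sources that are non-Gaussian and also change their variances across $K$ environments? With two environments, either property alone costs about $d^2$ samples. We show that together they cost $d^{4/3}$, up to logarithms. This is one case of a law that holds for every configuration of variances. Let $S_{ij}$ be the Gaussian Fisher information for rotating sources $i$ and $j$, and let the first non-vanishing higher cumulant have even order $r$. The computational threshold for source $j$ is the sample size at which $n$ equals the screened Riesz energy $\sum_{i\ne j}(S_{ij}+n^{2/r-1})^{-1}$. Up to logarithmic factors, a polynomial-time algorithm attains squared-angle error of order $d/n$ above this threshold, and low-degree polynomials fail below it. The algorithm knows neither the variances, the whitening nor the source laws. With four environments and spread variances, it needs only $O(d)$ samples.

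## 1 Introduction

Independent component analysis (ICA) has two classical ways to unmix $x=As$. One uses the non-Gaussianity of the sources (Comon, 1994). The other uses changes in their variances across environments (Pham & Cardoso, 2001). In high dimension, each meets a quadratic barrier.

For the first route the barrier is computational. Auddy & Yuan (2025) showed that $O(d)$ samples suffice statistically, but that low-degree algorithms need about $d^2$. For the second it is statistical. Bi et al. (2026) showed that the cost of separating Gaussian sources is a Riesz energy of their variance signatures, which is at least of order $d^2$ with two environments. They contrast the two routes and leave their computational interaction open.

**This paper.** Write $\mathbf p_j\in\mathbb R^K$ for the variances of source $j$, and define

$$
S_{ij}=\frac1K\sum_{k=1}^K\frac{(\mathbf p_i(k)-\mathbf p_j(k))^2}{\mathbf p_i(k)\,\mathbf p_j(k)},\qquad 
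E_j(\tau)=\sum_{i\ne j}\frac1{S_{ij}+\tau},\qquad \tau_n=n^{2/r-1}. \tag{1}
$$

The energy of Bi et al. is $E_j(0)$. We show that efficient recovery from cumulants of order $r$ is decided by comparing $n$ with the *screened* energy $E_j(\tau_n)$.

A heuristic gives the two-environment exponent. For $d\ll n\ll d^2$, sampling noise smears each mixing direction over about $m=d^2/n$ consecutive eigenvectors of a whitened covariance. This identifies no source, but it confines each one to a computable subspace of dimension $m$. A kurtosis search in that subspace needs $n\gtrsim m^2$, that is, $n\gtrsim d^{4/3}$.

**Contributions.**

1. **The screened threshold (Section 3).** Polynomials of degree $D$ cannot estimate source $j$ when $E_j(\tau_n)\gtrsim D^{20}n\log n$, even if all sources are non-Gaussian (Theorem 1). A polynomial-time algorithm recovers it when $E_j(\tau_n/\mathrm{polylog}\,n)\le cn$ (Theorem 2).
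2. **The dimension law (Section 4).** For kurtosis and spread signatures, $K=1$, $2$, $3$ and $K\ge4$ give sample sizes $d^2$, $d^{4/3}$, $d\log d$ and $d$, the first two up to logarithms. For low-degree methods, no design of the environments improves these exponents (Theorem 3).
3. **Localising versus resolving (Section 5).** If $E_j(\tau)\le cn$, covariances alone place source $j$ near a subspace of dimension $n\tau$. No gap between signatures is needed (Theorem 4).

*Table 1. Sample sizes for $r=4$, fixed $K$ and well-spread signatures. A star hides powers of $\log d$.*

| | $K=1$ | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| Gaussian sources, necessary (Bi et al.) | $\infty$ | $d^2$ | $d\log d$ | $d$ |
| Gaussian sources, sufficient (Bi et al.) | $\infty$ | $d^3$ | $d^2$ | $d^{(K+1)/(K-1)}$ |
| kurtosis alone, polynomial time (Auddy & Yuan) | $d^2$ | $d^2$ | $d^2$ | $d^2$ |
| **both, polynomial time** (Theorem 3a) | $d^2$ ★ | $d^{4/3}$ ★ | $d\log d$ | $d$ |
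| **both, low-degree barrier** (Theorem 3b) | $d^2$ ★ | $d^{4/3}$ ★ | $d$ ★ | $d$ ★ |

**Relation to prior work.** At fixed $d$, combining the two properties is known to improve accuracy (Koldovský et al., 2009; Adali et al., 2014). In spiked models, a second-order spike can help to find a correlated higher-order one (Richard & Montanari, 2014; Bardone & Goldt, 2024). Here the covariances have no spike, and the gain comes from the bulk of their spectrum. A nearly linear single-environment bound stated by Vempala & Xiao (2015) is in tension with the later low-degree evidence, and we do not use it. Borrowed techniques are credited where they appear.

## 2 Setting and signature geometry

**Model.** Environment $k$ supplies $n/K$ independent observations $x=As$, where $A\in\mathbb R^{d\times d}$ is invertible and $s_j=\sqrt{\mathbf p_j(k)}\,\xi_j$. The $\xi_j$ are independent, with mean zero, variance one and $\mathbb E e^{\xi_j^2/B^2}\le2$. Their laws may depend on $j$, and $\kappa_p(\xi_j)$ denotes the $p$-th cumulant. Following Bi et al., we take $\mathbf p_j(k)\in[1/B,B]$ and $\sum_k\mathbf p_j(k)=K$, so that

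$$
\frac{\|\mathbf p_i-\mathbf p_j\|^2}{KB^2}\le S_{ij}\le\frac{B^2\|\mathbf p_i-\mathbf p_j\|^2}{K}. \tag{2}
$$

Signatures may coincide.

**Loss.** An unmixing vector $b$ has loss $\rho_j(b)=1-(A^\top b)_j^2/\|A^\top b\|^2$ for source $j$.

**Constants.** We fix $K$, $B$, the order $r$ and a level $\kappa_0>0$ of non-Gaussianity. Unless stated otherwise, $c$ and $C$ depend only on these and may change from line to line. We ignore the rounding of sample sizes.

## 3 The screened threshold

### 3.1 A lower bound for every configuration

Call the source laws *$r$-flat* if each $\xi_j$ has vanishing cumulants of orders $3,\dots,r-1$ and is the sum of an $N(0,1/B)$ variable and an independent remainder.

For even $r$ and large enough $B$, an example is $\sqrt{1-t}\,g+\sqrt t\,\chi$ with $0<t\le\frac12$. Here $g$ is standard normal and $\chi$ follows the Gauss–Hermite quadrature law on $r/2$ nodes, which is a random sign for $r=4$. This example has $\kappa_r\ne0$.

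**Theorem 1 (Low-degree barrier).** *Let $r\ge3$, $n\ge2$ and $D\ge1$, let the laws be $r$-flat, and suppose that*

$$E_j(\tau_n)\ge C\,D^{20}\,n\log n .$$

*Then there is a set $J\ni j$ of $m\ge n^{2/r}$ sources with the following property. Let $A$ be Haar orthogonal on the coordinates in $J$ and the identity elsewhere, with $j$-th column $q_j$. Every matrix-valued polynomial $f$ of degree at most $D$ in the observations satisfies*

$$\mathbb E\,\|f-q_jq_j^\top\|_F^2\ge1-2/m .$$

*The coefficients of $f$ may depend on the signatures, the laws, and the values of all sources outside $J$.*

A constant guess already achieves $1-1/m$. To see that the obstruction is computational, give source $j$ a different constant $t$ from the other sources in the example, marking it as in Wein (2023). Theorem 1 still applies, while Theorem 2(c) and a comparison of cumulants find $q_j$ from $O(d)$ samples.

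The proof (Appendix A) starts from the cumulant bound of Schramm & Wein (2022) and conditions on the mixing matrix, as Even et al. (2025) condition on latent variables. Its main estimate shows that $m$ non-Gaussian columns contribute no larger power of $m$ than a single one.

### 3.2 Attainment in polynomial time

The algorithm uses two constructions.

**A Dirac pencil.** Let $N=2^K$ and $\gamma_k=\sigma_3^{\otimes(k-1)}\otimes\sigma_1\otimes I_2^{\otimes(K-k)}$, where $\sigma_1,\sigma_3$ are the real Pauli matrices. Then $\gamma(v)=\sum_kv(k)\gamma_k$ is real symmetric and $\gamma(v)^2=\|v\|^2I_N$. Let $\mathcal Z$ be the set of real symmetric $N\times N$ matrices of norm at most $K+2$ with entries in $(Nn)^{-1}\mathbb Z$. It has polynomially many elements.

Given the sample covariances $\hat\Sigma_k$ and their average $\hat C$, put

$$
H_Z=\sum_k\gamma_k\otimes\hat C^{-1/2}\hat\Sigma_k\hat C^{-1/2}-Z\otimes I_d,\qquad Z\in\mathcal Z .
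$$

Each eigenvector of $H_Z$ consists of $N$ blocks in $\mathbb R^d$. Let $V_Z(\tau)$ be the span of the first blocks of the eigenvectors with eigenvalue in $[-\sqrt\tau,\sqrt\tau]$.

**Cumulants as moments.** Let $\omega=e^{2\pi\mathrm i/r}$. Following Good (1975), combine $r$ fresh observations from each environment into

$$y=\hat C^{-1/2}\sum_{k=1}^K\sum_{l=1}^r\omega^l\,x^{(k)}_l .$$

The $r$-th moment tensor of $y$ is a cumulant tensor of the data. Inner products $\langle\cdot,\cdot\rangle$ are bilinear, without conjugation.

> **Algorithm 1.** Split each environment's sample into five equal parts $0,\dots,4$. Let $\hat{\mathbb E}_i$ be the real part of the average over the independent copies of $y$ formed from part $i$. Put $h=r/2$, $\lambda=r\kappa_0$ and $\tau=\tau_n/\log^{C_*}n$. The constant $C_*$ is large and $\theta>0$ is small.
>
> 1. **Localise.** From part 0, compute $\hat C$ and all $V_Z(\tau)$. Discard those of dimension above $n\tau$.
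> 2. **Search.** For each remaining subspace, let $z$ be the projection of $y$ on it. Let $P$ be the spectral projector of $\hat T=\hat{\mathbb E}_1[z^{\otimes h}(z^{\otimes h})^\top]$ for the eigenvalues of modulus at least $\lambda/2$. Draw $\lceil n^{1+1/\theta^2}\rceil$ vectors $g\sim N(0,P)$. For each, record as a candidate a top left singular vector of $\hat{\mathbb E}_2[\langle g,z^{\otimes h}\rangle\,z\,(z^{\otimes(h-1)})^\top]$.
> 3. **Certify.** For a candidate $u$, let $\Psi=\hat{\mathbb E}_3[\langle u,y\rangle^{r-2}\mathbf 1\{|\langle u,y\rangle|\le1/\theta\}\,yy^\top]$ and $\mu=u^\top\Psi u$. Accept $u$ if $|\mu|\ge\lambda/2$ and $\|\Psi-\mu uu^\top\|\le\sqrt\theta$. Keep a maximal set of accepted vectors with pairwise $|\langle u,u'\rangle|\le1/2$.
> 4. **Refine.** Cut part 4 into $I=\lceil\frac12\log_2\frac n{d+\log n}\rceil$ batches of sizes $n_i\asymp2^{i-I}n$. On each batch in turn, replace every kept $u$ by the normalised real part of the average of $\langle u,y\rangle^{r-1}y$. Return the vectors $\hat C^{-1/2}u$.

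**Theorem 2 (Attainment).** *Let $r\ge4$ be even and $n\ge Cd$. Algorithm 1 uses only $(K,B,r,\kappa_0)$ and runs in time polynomial in $n$. For every $A$, every configuration and all source laws of Section 2, the following hold with probability at least $1-1/n$.*

*(a) The returned vectors can be assigned to distinct sources so that the vector $\hat b$ assigned to $j$ has $\rho_j(\hat b)\le C(d+\log n)/n$.*

*(b) A vector is assigned to every source $j$ with*

$$|\kappa_r(\xi_j)|\ge\kappa_0\qquad\text{and}\qquad E_j\big(\tau_n/\log^Cn\big)\le cn .$$

*(c) If the candidates are replaced by a $\theta$-net of the unit sphere, at cost $e^{O(d)}$, then (a) and (b) hold without the energy condition.*

Since $E_j(\tau/L)\le L\,E_j(\tau)$ for $L\ge1$, the conditions of Theorems 1 and 2 meet up to logarithmic factors when $D$ is polylogarithmic.

Step 2 adapts projection and random slicing (Ma et al., 2016; Schramm & Steurer, 2017; Auddy & Yuan, 2025) to a subspace in which all $d$ sources are still present. Step 4 is a FastICA-type iteration (Hyvärinen, 1999). The proof is in Appendix B.

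## 4 The dimension law

**Definition 1.** The signatures are *spread in dimension $\Delta$* if, for every $j$ and $t>0$, at most $C_0(d\,t^\Delta+\log d)$ of them lie within distance $t$ of $\mathbf p_j$.

Every configuration is spread in dimension $0$. The well-spread configurations of Bi et al. are spread in dimension $K-1$, by a volume count. So are, with high probability, independent signatures with a bounded density on the normalisation hyperplane, by Chernoff's bound at dyadic radii.

**Theorem 3 (Dimension law).** *Let $d\ge3$.*

*(a) Let $r\ge4$ be even, let $|\kappa_r(\xi_j)|\ge\kappa_0$ for all $j$, and let the signatures be spread in dimension $\Delta$. With $C$ depending also on $C_0$, the guarantee of Theorem 2 covers all $d$ sources once*

$$
n\ \ge\ C\cdot\begin{cases}d^{r/2}\log^Cd,&\Delta=0,\\ d^{2r/(r+2)}\log^Cd,&\Delta=1,\\ d\log d,&\Delta=2,\\ d,&\Delta\ge3.\end{cases}
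$$

*(b) Let $r\ge3$ and let the laws be $r$-flat. Put $\alpha=r/2$, $2r/(r+2)$ and $1$ for $K=1$, $K=2$ and $K\ge3$, respectively. If $2\le n\le d^\alpha/(D\log d)^C$, then in every configuration the conclusion of Theorem 1 holds for at least half of the sources.*

The proof is in Appendix C. Screening also removes the cost of accidental near-collisions. For random signatures and $K=2$, the largest unscreened energy is of order $d^4$ (Bi et al., 2026, Proposition 1). With non-zero kurtosis, $d^{4/3}\,\mathrm{polylog}\,d$ samples recover every source.

## 5 Localising versus resolving

The quadratic pencil of Bi et al. resolves one source from its nearest neighbour, and its guarantee requires noise smaller than their distance. Algorithm 1 asks the covariances only for a small subspace. This remains possible at resolutions far below the operator norm $\sqrt{d/n}$ of the noise.

**Theorem 4 (Localisation).** *For $\theta\in(0,1)$ there are $c,C>0$, depending on $(K,B,\theta)$, such that the following holds. Let $n\ge Cd$ and $Cn^{-1}\log^2n\le\tau\le1$, and form $H_Z$ from $n$ observations. With probability at least $1-n^{-3}$, every source $j$ with $E_j(\tau)\le cn$ has a $Z\in\mathcal Z$ such that*

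$$\dim V_Z(\tau)\le n\tau,\qquad\operatorname{dist}\big(\hat C^{-1/2}Ae_j,\,V_Z(\tau)\big)\le\theta .$$

Without noise and at $Z=\gamma(\mathbf p_j)$, the eigenvalues of $H_Z$ are $\pm\|\mathbf p_a-\mathbf p_j\|$. The pencil therefore sees distances in signature space while remaining linear in the covariances. The squared Frobenius norm of its resolvent at $\mathrm i\sqrt\tau$ is comparable to $E_j(\tau)+1/\tau$. Noise displaces the correct shift $Z$, much like the drift that Bi et al. compute to second order in their Appendix H. Our proof (Appendix D) tracks this displacement as the resolution is refined.

The operator is the spectral localiser of Kisil (1996) and Loring (2015), here with a matrix shift. The stability of Dirac points under weak disorder above two dimensions is a prediction of Fradkin (1986). Schur complements and continuation in the spectral parameter are standard tools for local laws (Erdős et al., 2013; Alt et al., 2019).

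## 6 Discussion

**Three screening scales.** Bi et al. observe that non-Gaussianity adds a constant to the Fisher information of each rotation. Statistically, then, it screens the energy at $\tau\asymp1$. Efficient methods obtain the weaker screening $\tau_n$. As $r$ grows, $\tau_n$ approaches $1/n$ and the two-environment exponent $2r/(r+2)$ approaches its Gaussian value $2$. With four environments and spread signatures, the gap between statistics and computation disappears.

**Limitations.**

- Theorem 1 is evidence within the low-degree model, not a lower bound for all efficient algorithms. The spectral window of Algorithm 1 is not itself of low degree. Theorem 1 instead grants the estimator the exact span of $J$ and all other sources.
- Logarithmic factors are not matched, including the factor $\log d$ at $K=3$.
- The algorithm uses even cumulants of constant size. Its running time has a large exponent depending on $(K,B,r,\kappa_0)$.
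- The conjecture of Bi et al. on Jacobi sweeps is not addressed.

## Notation

Vectors and tensors carry the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms.

Put $M_k=A^{-1}\hat\Sigma_kA^{-\top}$, $M=\frac1K\sum_kM_k$ and $W=\hat C^{-1/2}A$. Then $WMW^\top=I$, so $Q=WM^{1/2}$ is orthogonal. For $n\ge Cd$, covariance concentration (Vershynin, 2018, Theorem 4.6.1) gives, with probability at least $1-n^{-4}$,

$$
\max_k\big\|M_k-\operatorname{diag}(\mathbf p_a(k))_a\big\|\le\epsilon_0,\qquad\|W-Q\|\le\epsilon_0,\qquad\epsilon_0=C\sqrt{(d+\log n)/n}. \tag{3}
$$

Appendices B and D work on this event and write $w_a,q_a$ for the columns of $W,Q$.

## A Proof of Theorem 1

For random tensors, $\operatorname{cum}(T_0,\dots,T_\ell)$ is the tensor of joint cumulants of their entries. The next lemma is a quantitative use of the path expansion of Collins & Śniady (2006). Kunisky et al. (2024) also apply this calculus to low-degree bounds.

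**Lemma 1 (Haar cumulants).** *Let $U$ be Haar on $\mathrm O(m)$, with columns $u_a$. Let $T_0=u_j^{\otimes2}$ and $T_i=\sum_ac_{ia}u_a^{\otimes p_i}$ for $1\le i\le\ell$, where $|c_{ia}|\le1$. If $R=2+\sum_{i\ge1}p_i$ and $m\ge4R^2$, then*

$$\|\operatorname{cum}(T_0,\dots,T_\ell)\|\le2R^{R/2}(2R^2)^\ell\,m^{-R/4}.$$

*Proof.* The tensor has $R$ legs, grouped into vertices $0,\dots,\ell$. For a pairing $\pi$ of the legs, let $I_\pi$ be the tensor equal to $1$ when paired legs carry equal indices, and to $0$ otherwise. Then

$$\langle I_\pi,I_\sigma\rangle=m^{R/2-|\pi,\sigma|},$$

where $|\pi,\sigma|$ is $R/2$ minus the number of cycles of $\pi\cup\sigma$.

One can turn $\pi$ into $\sigma$ by $|\pi,\sigma|$ switches of two pairs, and each switch has at most $R^2$ choices. Define a *path* as a sequence of pairings $\pi_0,\dots,\pi_k$, $k\ge0$, with consecutive terms distinct. Its length is $L=\sum_i|\pi_{i-1},\pi_i|$. At most $(2R^2)^L$ paths of length $L$ start at a given $\pi_0$.

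Fix columns $a_0=j,a_1,\dots,a_\ell$ and put $e=\bigotimes_ie_{a_i}^{\otimes p_i}$, with $p_0=2$. For a partition $\mathcal B$ of the vertices, let $\mathcal M_{\mathcal B}$ be the tensor product, over its blocks, of the joint moments of the $u_{a_i}^{\otimes p_i}$. This is the average of $e$ under independent Haar rotations, one for each block. By the first fundamental theorem of invariant theory for $\mathrm O(m)$, it is the orthogonal projection of $e$ on the span of those $I_\pi$ whose pairs stay within blocks. Inverting their Gram matrix by its Neumann series gives

$$
\mathcal M_{\mathcal B}=m^{-R/2}\sum_{\text{paths within the blocks of }\mathcal B}(-1)^k\,m^{-L}\,\langle I_{\pi_0},e\rangle\,I_{\pi_k}.
$$

The series converges absolutely because $2R^2/m\le1/2$.

The cumulant is the Möbius inversion of the $\mathcal M_{\mathcal B}$ over partitions. It therefore equals the same sum taken over *connected* paths, those whose pairs together connect all the vertices.

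Suppose the pairs of $\pi_0$ split the vertices into $v$ components. Adding the pairs of $\pi_i$ after those of $\pi_{i-1}$ lowers the number of components by at most $|\pi_{i-1},\pi_i|$, because a cycle containing $t$ old pairs meets at most $t$ components. A connected path thus has $L\ge v-1$.

Moreover, $\langle I_{\pi_0},e\rangle$ is the indicator that $a_i$ is constant on each component. This holds for $m^{v-1}$ choices of $(a_1,\dots,a_\ell)$. Summing over the columns and using $\|I_\pi\|=m^{R/4}$, each $\pi_0$ contributes at most

$$m^{-R/4}\,m^{v-1}\sum_{L\ge v-1}(2R^2/m)^L\le2(2R^2)^\ell m^{-R/4}.$$

There are at most $R^{R/2}$ pairings $\pi_0$. ∎

**Step 1: a crowded ball.** Let $J_l=\{a:S_{aj}+\tau_n\le2^l\tau_n\}$, which contains $j$. Since $\tau_n\ge1/n$ and $S_{aj}\le C$,

$$E_j(\tau_n)\le\sum_{1\le l\le C\log n}\frac{|J_l|}{2^{l-1}\tau_n}.$$

Let $J=J_l$ give the largest term, and put $m=|J|$ and $w=\max_{a\in J}\|\mathbf p_a-\mathbf p_j\|$. By (2), $w^2\le C2^l\tau_n$. Also $n^{2/r}=n\tau_n$. Hence

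$$
\delta:=\frac{\max(nw^2,\;n^{2/r})}m\le\frac{Cn\log n}{E_j(\tau_n)}\le cD^{-20}, \tag{4}
$$

where $c$ is as small as we wish if the constant in the theorem is large. In particular $m\ge n^{2/r}$ and $m\ge4(D+2)^2$.

**Step 2: a Gaussian channel.** The coordinates outside $J$ are independent of the rest, so we condition on them. Let $U$ be the Haar block and $Y\in\mathbb R^{m\times n}$ the remaining data. Every source contains an independent $N(0,B^{-2})$ summand. By rotation invariance, $Y=X+B^{-1}G$, where $G$ is standard Gaussian and independent of $(U,X)$.

Theorem 2.2 and Section 2.5 of Schramm & Wein (2022) give, for a scalar target $\phi$ and any polynomial $f$ of degree at most $D$,

$$
\mathbb E(f(Y)-\phi)^2\ge\mathbb E\phi^2-\sum_{P=0}^D\frac{B^{2P}}{P!}\,\big\|\operatorname{cum}(\phi,\underbrace{X,\dots,X}_{P})\big\|^2 .
$$

Their target is a function of $X$. Replacing $\phi$ by $\mathbb E[\phi\mid X]$ changes neither $\mathbb E[f\phi]$ nor these cumulants, so the bound also covers functions of $U$. By the independence of $G$, we may replace $X$ by $Y$ in the cumulants. Summing over the entries of $u_ju_j^\top$ gives

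$$
\mathbb E\|f-q_jq_j^\top\|_F^2\ge1-\frac1m-\sum_{P=1}^DB^{2P}\|\mathcal K_P\|^2,\qquad\mathcal K_P=\operatorname{cum}(u_j^{\otimes2},Y,\dots,Y). \tag{5}
$$

**Step 3: conditioning on the mixing.** By the law of total cumulance (Brillinger, 1969), $\mathcal K_P$ is a sum over the partitions of the $P$ copies of $Y$. Each term is the joint cumulant of $u_j^{\otimes2}$ and the conditional cumulants of the blocks given $U$.

The observations are conditionally independent. So the conditional cumulant of a block of size $p$ vanishes unless all its entries come from one observation. For an observation in environment $k$, it equals

$$\sum_{a\in J}\mathbf p_a(k)^{p/2}\,\kappa_p(\xi_a)\,u_a^{\otimes p}.$$

There are three cases.

- For $p=1$ and $3\le p<r$, it vanishes. In particular $\mathcal K_1=0$.
- For $p=2$, we may subtract the constant $\mathbf p_j(k)I=\mathbf p_j(k)\sum_au_a^{\otimes2}$. The coefficients are then bounded by $b_2=w$.
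- For $p\ge r$, the inequality $|\kappa_p(\xi)|\le p^p\,\mathbb E|\xi|^p$ bounds the coefficients by $b_p=(CD^2)^p$.

In the last two cases, the definition of $\delta$ gives

$$\sqrt n\;b_p\,m^{-p/4}\le(CD^2\delta^{1/4})^p .$$

**Step 4: conclusion.** Fix a partition with block sizes $p_1,\dots,p_\ell\ge2$, so that $\ell\le P/2$ and $R=P+2\le2P$. Each of the $n^\ell$ choices of one observation per block occupies different entries of the tensor. By Lemma 1, this partition contributes norm at most

$$
(CD^2)^P\,m^{-1/2}\prod_{i=1}^\ell\sqrt n\,b_{p_i}m^{-p_i/4}\le m^{-1/2}(CD^4\delta^{1/4})^P .
$$

There are at most $D^P$ partitions, so $B^{2P}\|\mathcal K_P\|^2\le m^{-1}(CD^{10}\delta^{1/2})^P$. By (4) this is at most $2^{-P}/m$, and (5) proves the theorem. ∎

## B Proof of Theorem 2

We use Theorem 4, which is proved independently in Appendix D. Here $O(\theta)$ denotes a quantity of norm at most $C\theta$, with $C$ independent of $\theta$. We first choose $\theta$ small, then $C_*$ large, and finally the constants in the theorem. In particular, $n$ is large and $\epsilon_0\le\theta$. We condition on part 0.

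Write $y=W\zeta$. The coordinates $\zeta_a$ are independent, centred and sub-Gaussian. The coefficient of $t^p/p!$ in $\log\mathbb Ee^{t\zeta_a}$ is $\kappa_p(\xi_a)\sum_k\mathbf p_a(k)^{p/2}\sum_l\omega^{lp}$, which vanishes for $0<p<r$. Therefore $\mathbb E\zeta_a^p=0$ for $0<p<r$, and

$$
\mathbb E\,y^{\otimes r}=\sum_a\lambda_aw_a^{\otimes r},\qquad\lambda_a=r\,\kappa_r(\xi_a)\sum_k\mathbf p_a(k)^{r/2}. \tag{6}
$$

Every $|\lambda_a|$ is at most $C$, and $|\lambda_j|\ge\lambda$ whenever $|\kappa_r(\xi_j)|\ge\kappa_0$.

**Lemma 2 (Empirical contractions).** *Let $z$ be the projection of $y$ on a fixed subspace of dimension at most $m$, where $1\le m\le n$. Let $p_0+p_1+p_2=r$ with $p_0\ge0$ and $1\le p_1\le p_2$. For a real tensor $F$ of order $p_0$, put*

$$X=\langle F,z^{\otimes p_0}\rangle\,z^{\otimes p_1}(z^{\otimes p_2})^\top .$$

*With probability at least $1-n^{-4}$, the average $\bar X$ of $n'\asymp n$ independent copies satisfies*

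$$\|\bar X-\mathbb EX\|\le\|F\|\,\log^Cn\,\Big(\sqrt{m^{p_2}/n}+m^{p_2}/n\Big).$$

*Proof.* We first show that, for a tensor $F'$ of order $p<r$ and $q\ge2$,

$$\|\langle F',z^{\otimes p}\rangle\|_{L^q}\le Cq^p\|F'\|. \tag{7}$$

Since $\|W\|\le2$, it suffices to treat $\zeta$ in place of $z$. Group the monomials by their set $I$ of variables, writing $f=\sum_If_I$. Each $f_I$ has at most $p^p$ terms and has mean zero in each of its variables, because $p<r$.

Rio (2009) proves $\|X_1+X_2\|_{L^q}^2\le\|X_1\|_{L^q}^2+(q-1)\|X_2\|_{L^q}^2$ for real variables with $\mathbb E[X_2\mid X_1]=0$. Apply this to one variable at a time, together with Minkowski's inequality, treating real and imaginary parts separately. This gives

$$\|f\|_{L^q}^2\le2\sum_I(q-1)^{|I|}\|f_I\|_{L^q}^2\le Cq^{2p}\|F'\|^2,$$

which is (7).

Next, $\|z\|$ has $L^q$ norm at most $C\sqrt{qm}$. By Hölder's inequality and (7), both $\|\mathbb EXX^*\|$ and $\|\mathbb EX^*X\|$ are at most $v=C\|F\|^2m^{p_2}$. Likewise, $\|X\|$ has $L^q$ norm at most $Cq^r\|F\|m^{p_2}$.

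Truncate $X$ at norm $b=\|F\|m^{p_2}\log^Cn$. Taking $q\asymp\log n$ shows that this alters a copy with probability at most $n^{-8}$, and the mean by at most $bn^{-4}$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the deviation of the truncated average by $C(\sqrt{v\log n/n}+b\log n/n)$ with probability at least $1-n^{-5}$. ∎

**Step 1: the projected frame.** Let $j$ satisfy (b), and put $m=n\tau$, so that $m^h=n/\log^{hC_*}n$. Theorem 4 supplies a retained subspace whose projector $\Pi$ satisfies $\|\Pi w_j-w_j\|\le\theta$.

Put $v_a=\Pi w_a$, and let $U_p$ be the matrix with columns $v_a^{\otimes p}$. For $p\ge1$ it is a submatrix of $(\Pi W)^{\otimes p}$, so $\|U_p\|\le2^p$. We have $v_j=q_j+O(\theta)$ and $(\langle v_a,v_j\rangle)_a=W^\top v_j=e_j+O(\theta)$. With $t=v_j^{\otimes h}$, it follows that

$$U_h^\top t=e_j+O(\theta). \tag{8}$$

**Step 2: the search finds $j$.** By (6), the mean of $\hat T$ is $T=U_h\operatorname{diag}(\lambda_a)U_h^\top$. Lemma 2 gives $\|\hat T-T\|\le\theta$ if $C_*$ is large. Since $\|T\|_1\le C\|\Pi W\|_F^2\le Cm$, Weyl's inequality gives $\operatorname{rank}P\le Cm$.

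By (8), $\hat Tt=\lambda_jt+O(\theta)$. The eigenvalues discarded by $P$ are at distance at least $\lambda/2$ from $\lambda_j$. Hence $Pt=t+O(\theta)$, and the unit vector $e=Pt/\|Pt\|$ satisfies $U_h^\top e=e_j+O(\theta)$.

Write $g=g_0e+g'$ with $g'\perp e$, so that $g_0$ and $g'$ are independent. With probability at least $n^{-1/\theta^2}$, we have $g_0\ge\theta^{-1}\sqrt{\log n}$. With probability at least $1/2$, we have $\|U_h^\top g'\|_\infty\le C\sqrt{\log n}$ and $\|g'\|^2\le Cm$. Except with probability $e^{-n/2}$, some draw has both properties. For that draw, $F=g/g_0$ satisfies

$$\|U_h^\top F-e_j\|_\infty\le C\theta,\qquad\|F\|^2\le Cm .$$

This $F$ is independent of part 2. The matrix formed from it has mean

$$
U_1\operatorname{diag}\big(\lambda_a(U_h^\top F)_a\big)U_{h-1}^\top=\lambda_j\,q_j\big(q_j^{\otimes(h-1)}\big)^\top+O(\theta).
$$

Lemma 2 with $(p_0,p_1,p_2)=(h,1,h-1)$ bounds its deviation by $C\log^Cn\sqrt{m^h/n}\le\theta$. Its top left singular vector is therefore $\pm q_j+O(\theta)$.

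**Step 3: certification.** For a fixed $u$, each quadratic form of $\Psi$ is an average of sub-exponential variables. Bernstein's inequality and a $\frac14$-net give $\|\Psi-\mathbb E\Psi\|\le\theta$, except with probability $2\cdot9^de^{-c_\theta n}$. For large $n/d$, a union bound covers the polynomially many candidates. It also covers the at most $(3/\theta)^d$ candidates of part (c).

Since $\mathbf 1\{|x|>1/\theta\}\le\theta|x|$, the truncation changes the mean by $O(\theta)$. By (3) and (6), every candidate thus has

$$
\Psi=\sum_a\lambda_a\langle u,q_a\rangle^{r-2}q_aq_a^\top+O(\theta). \tag{9}
$$

A candidate $\pm q_j+O(\theta)$ with $|\lambda_j|\ge\lambda$ is accepted, because $C\theta\le\sqrt\theta$.

Conversely, let $u$ be accepted. The sum in (9) is then within $2\sqrt\theta$ of $\mu uu^\top$. Let $a$ index its eigenvalue of largest modulus. That modulus is at least $|\mu|-2\sqrt\theta$, so $|\lambda_a|\ge\lambda/4$. Evaluating both quadratic forms at $q_a$ gives $|\mu|\langle u,q_a\rangle^2\ge|\mu|-4\sqrt\theta$. Hence

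$$1-\langle u,q_a\rangle^2\le8\sqrt\theta/\lambda .$$

The accepted vectors therefore form small clusters around the axes $\pm q_a$. Exactly one vector is kept from each cluster. By Step 2, every source in (b) has a cluster. In (c), the net provides one for every source with $|\lambda_j|\ge\lambda$.

**Step 4: refinement.** Put $d'=d+\log n$, so that $n_i\ge c\sqrt{nd'}$. Given the current iterate $u$, the vector $X=\langle u,y\rangle^{r-1}y$ has second moment at most $C$ in every direction. Truncate it at norm $b=\sqrt d\log^Cn$, as in Lemma 2.

Talagrand's inequality (Bousquet, 2002) bounds the norm of the centred batch average by twice its expectation plus $C(\sqrt{\log n/n_i}+b\log n/n_i)$, except with probability $n^{-4}$. The deviation is thus at most $C\sqrt{d'/n_i}$. By (3) and (6),

$$\mathbb EX=\sum_{a'}\lambda_{a'}\langle u,q_{a'}\rangle^{r-1}q_{a'}+O(\epsilon_0).$$

Let $\varrho_i$ be the sine of the angle between the $i$-th iterate and the axis $q_a$ of its cluster. Since $|\lambda_a|\ge\lambda/4$,

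$$\varrho_i\le C\varrho_{i-1}^3+C\sqrt{d'/n_i}\le\tfrac14\varrho_{i-1}+C\sqrt{d'/n_i}$$

as long as $\varrho_{i-1}$ is below a small constant. This condition persists, because $\varrho_0\le C\theta^{1/4}$ and $d'/n_i$ is small. Summing the recursion gives

$$\varrho_I\le4^{-I}+C\sqrt{d'/n}\,\sum_{l\ge0}(\sqrt2/4)^l\le C\sqrt{d'/n}.$$

Finally $A^\top\hat C^{-1/2}u=W^\top u=Q^\top u+O(\epsilon_0)$, which gives the loss in (a).

The failure probabilities sum to at most $Cn^{-3}\log n\le1/n$. The algorithm performs polynomially many operations on matrices of dimension at most $\max(Nd,d^h)$, so it runs in polynomial time. ∎

## C Proof of Theorem 3

**(a)** Group the signatures into dyadic shells of radii $2^l\sqrt\tau\le C$. By (2) and Definition 1,

$$
E_j(\tau)\le C\sum_l\frac{d\,(2^l\sqrt\tau)^\Delta+\log d}{4^l\tau}\le\frac{C\log d}\tau+Cd\,\phi_\Delta(\tau),
$$

where $\phi_\Delta(\tau)$ is $\tau^{-1}$, $\tau^{-1/2}$, $\log(2/\tau)$ and $1$ for $\Delta=0,1,2$ and $\Delta\ge3$. Take $\tau=\tau_n/\log^Cn$. The first term is $o(n)$, and the second is at most $cn$ at the stated sample sizes. For $\Delta=1$, for example, the condition reads $n^{1/2+1/r}\ge Cd\log^Cn$. Theorem 2 now applies to every source.

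**(b)** For $K=1$, $E_j(\tau_n)/n=(d-1)n^{-2/r}$. For $K\ge3$, we use $E_j(\tau_n)\ge cd$.

For $K=2$, partition the segment containing the signatures into at most $C\tau_n^{-1/2}$ intervals of length at most $\sqrt{\tau_n}$. At least half of the sources lie in intervals containing at least $cd\sqrt{\tau_n}$ signatures. For these sources, (2) gives $E_j(\tau_n)\ge cd\,\tau_n^{-1/2}-C/\tau_n$.

In all three cases $E_j(\tau_n)/n\ge cd\,n^{-1/\alpha}-C$. In the stated range this exceeds $CD^{20}\log n$, as Theorem 1 requires. ∎

## D Proof of Theorem 4

Let $\eta_0,\eta_1,\dots$ be the halving sequence that starts in $(\frac12,1]$ and ends at $\sqrt\tau$. For $Z\in\mathcal Z$ and $\eta$ in this sequence, put

$$
\Gamma_k=\gamma_k-\frac{Z+\mathrm i\eta}K,\qquad L=\sum_k\Gamma_k\otimes M_k,\qquad G=L^{-1},\qquad\Phi=\frac{\|G\|_F^2}n .
$$

These matrices are complex symmetric, and $WMW^\top=I$ gives

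$$G=(I\otimes W)^\top(H_Z-\mathrm i\eta)^{-1}(I\otimes W). \tag{10}$$

By (3) we may assume $\frac12I\preceq M\preceq2I$. Since $\operatorname{Im}L=-\eta\,I\otimes M$, we have $\operatorname{Im}G=\eta\,G(I\otimes M)G^*$. Hence

$$\|G\|\le2/\eta,\qquad\tfrac12\eta n\Phi\le\operatorname{tr}\operatorname{Im}G\le2\eta n\Phi . \tag{11}$$

Let $G_{aa}$ be the $N\times N$ block of source $a$, and let $\operatorname{Tr}_d$ be the partial trace over $\mathbb C^d$. Define

$$R_k=\frac Kn\,\Gamma_k\operatorname{Tr}_d\big[G(I\otimes M_k)\big]\Gamma_k .$$

In Steps 1 and 2, constants depend only on $(K,B)$.

**Step 1: one equation for each source.** We claim that with probability at least $1-n^{-3}$, simultaneously for all $a$, $Z$ and $\eta$ with $\Phi\le1$,

$$
G_{aa}^{-1}=\sum_k\mathbf p_a(k)(\gamma_k-R_k)-Z-\mathrm i\eta+\mathcal E_a,\qquad\|\mathcal E_a\|\le\frac{C\log n}{\sqrt n}. \tag{12}
$$

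Let $G^{(a)}$ be the inverse of $L$ with source $a$ deleted, padded with zeros. It also has norm at most $2/\eta$. Let $y_k$ be the $a$-th column of $M_k$ with its $a$-th entry set to zero. The Schur complement formula reads

$$
G_{aa}^{-1}=\sum_k(M_k)_{aa}\Gamma_k-\sum_{k,l}\Gamma_k(I\otimes y_k)^\top G^{(a)}(I\otimes y_l)\Gamma_l .
$$

By Bernstein's inequality and $\sum_k\mathbf p_a(k)=K$, the first sum is $\gamma(\mathbf p_a)-Z-\mathrm i\eta$, up to an error of norm $C\sqrt{\log n/n}$.

For the second sum, condition on all sources other than $a$. The $y_k$ are then independent and centred. Off coordinate $a$, their covariance is $\frac Kn\mathbf p_a(k)M_k$. So the conditional mean is $\sum_k\mathbf p_a(k)R_k$, with $G^{(a)}$ in place of $G$.

Each entry of the second sum is a quadratic form in the $n$ independent values of source $a$. Its coefficient matrix has Frobenius norm at most $C\|G^{(a)}\|_F\max_k\|M_k\|/n$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), the form differs from its mean by at most $C\log n$ times this Frobenius norm. The failure probability is an arbitrarily large negative power of $n$, which allows a union bound over $a$, $Z$ and $\eta$.

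Finally, $G-G^{(a)}$ has rank at most $N$ and norm at most $4/\eta$. Thus $\|G^{(a)}\|_F\le\sqrt n+C/\eta$, and replacing $G^{(a)}$ by $G$ changes the conditional mean by at most $C/(n\eta)$. Since $\eta\ge n^{-1/2}$, this proves (12).

The rest of the proof is deterministic.

**Step 2: stability.** Suppose $\Phi\le1$. We use $\|\operatorname{Tr}_dX\|\le\|X\|_1$, $\|G\|_1\le\sqrt{Nd}\,\|G\|_F$, $d\le n$, $\|\operatorname{Im}\Gamma_k\|\le\eta$ and (11). They give

$$\|R_k\|\le C\sqrt\Phi,\qquad\|\operatorname{Im}R_k\|\le C\eta\sqrt\Phi . \tag{13}$$

Let primes refer to $(Z',\eta/2)$, where $\|Z'-Z\|\le\eta$. Then $\|L'-L\|\le3\eta$ and $\|G'\|\le4/\eta$. The identity $G'-G=G'(L-L')G$ gives $\|G'\|_F\le13\|G\|_F$ and $\|G'-G\|_1\le39\eta n\Phi$. Therefore

$$\Phi'\le169\,\Phi,\qquad\|R_k'-R_k\|\le C\eta\sqrt\Phi . \tag{14}$$

**Step 3: the energy bounds the resolvent.** Fix $j$ with $E_j(\tau)\le cn$. Put $\beta=\theta^2/10$, $\delta_a=\mathbf p_a-\mathbf p_j$, and

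$$
\varepsilon=\frac1n\sum_{a=1}^d\frac1{\|\delta_a\|^2+\tau},\qquad F(Z,\eta)=\operatorname{Re}\sum_k\mathbf p_j(k)(\gamma_k-R_k).
$$

By (2), $\varepsilon\le C(E_j(\tau)+1/\tau)/n$. The constants in the theorem thus make $\varepsilon$ and $\log n/\sqrt{n\tau}$ as small as we wish in terms of $\beta$. Also $d/n\le C\varepsilon$.

Call $(Z,\eta)$ *tuned* if

$$\|F(Z,\eta)-Z\|\le\beta\eta\qquad\text{and}\qquad\Phi\le C_1\varepsilon,$$

where $C_1\ge169\cdot16N$ is a large constant depending only on $K$. We claim that every tuned pair satisfies the stronger bound

$$\Phi\le16N\varepsilon . \tag{15}$$

To see this, rewrite (12) as

$$
G_{aa}^{-1}=\gamma(\delta_a)-\mathrm i\eta+\Big[F-Z-\sum_k\delta_a(k)R_k-\mathrm i\sum_k\mathbf p_j(k)\operatorname{Im}R_k+\mathcal E_a\Big]. \tag{16}
$$

Let $\ell_a=(\|\delta_a\|^2+\eta^2)^{1/2}$. By (13), the bracket has norm at most $2\beta\ell_a$. The matrix $(\gamma(\delta_a)-\mathrm i\eta)/\ell_a$ is unitary, so $\|G_{aa}\|\le2/\ell_a$.

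By (12) and (13), $\|\operatorname{Im}(G_{aa}^{-1})\|\le2\eta$. Hence $\operatorname{Im}G_{aa}=-G_{aa}\operatorname{Im}(G_{aa}^{-1})G_{aa}^*$ has norm at most $8\eta/\ell_a^2$. Summing over $a$ and using $\eta^2\ge\tau$ gives $\operatorname{tr}\operatorname{Im}G\le8N\eta n\varepsilon$. With (11), this proves (15).

**Step 4: following the drift.** We construct a tuned pair at every scale.

Choose $Z_0\in\mathcal Z$ within $1/n$ of $\gamma(\mathbf p_j)$. Since $\eta_0>\frac12$, (11) gives $\Phi\le16Nd/n\le C_1\varepsilon$. By (13), $\|F-Z_0\|\le C\sqrt\varepsilon+1/n\le\beta\eta_0$. So $(Z_0,\eta_0)$ is tuned.

Given a tuned $(Z_l,\eta_l)$, choose $Z_{l+1}\in\mathcal Z$ within $1/n$ of $F(Z_l,\eta_l)$. This is possible because $\|F\|\le K+1$. Then $\|Z_{l+1}-Z_l\|\le\beta\eta_l+1/n\le\eta_l$. By (14) and (15), the new pair has $\Phi\le169\cdot16N\varepsilon\le C_1\varepsilon$ and

$$\|F(Z_{l+1},\eta_{l+1})-Z_{l+1}\|\le C\eta_l\sqrt\varepsilon+1/n\le\beta\eta_{l+1}.$$

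It is therefore tuned.

**Step 5: conclusion.** Take the tuned pair with $\eta=\sqrt\tau$. Each eigenvalue of $H_Z$ in $[-\eta,\eta]$ contributes at least $1/(2\tau)$ to $\|(H_Z-\mathrm i\eta)^{-1}\|_F^2$. By (10) and (15), this squared norm is at most $Cn\varepsilon$. Hence

$$\dim V_Z(\tau)\le C\varepsilon n\tau\le n\tau .$$

At $a=j$, (16) gives $\|G_{jj}^{-1}+\mathrm i\eta\|\le2\beta\eta$, so $\eta\operatorname{Im}G_{jj}\succeq(1-4\beta)I$. Put $\psi=e_1\otimes w_j$. By (10) and (3),

$$\psi^\top\frac{\eta^2}{H_Z^2+\eta^2}\,\psi\ge1-4\beta,\qquad\|\psi\|^2\le1+\beta .$$

The function $\eta^2/(x^2+\eta^2)$ is at most $1$ everywhere and at most $\frac12$ outside $[-\eta,\eta]$. So the spectral component of $\psi$ outside this window has squared norm at most $10\beta=\theta^2$. The first block of the component inside the window lies in $V_Z(\tau)$, and it is within $\theta$ of $w_j=\hat C^{-1/2}Ae_j$. ∎
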